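# Which likelihoods are doubly robust? Existence, characterization and lower bounds for data missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when maximum likelihood from data missing at random estimates means correctly although the data model is wrong. For any pattern, and any given mechanism with complete-case probability bounded away from zero, we embed a working distribution in a model with one extra parameter for each bounded mean. Fitting the mechanism first and this model second is doubly robust, under moment conditions. For categorical data, every closed model with a robust ignorable likelihood is a union of these models. For a binary outcome, only the saturated model is robust over a logistic family of mechanisms. Joint modeling does not remove the difficulty. With categorical monotone data and a binary final outcome, any continuous criterion summed over cases, with a compact parameter space and a unique maximizer, needs as many parameters as the dimension of the span of the inverse propensities. This bound is sharp. It equals $2^s$ for a logistic propensity in $s$ binary covariates, where a two-stage fit needs $s+2$ parameters. A quantitative version holds for normal regression with unknown variance.

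KEYWORDS: double robustness, M-estimation, model feedback, nonmonotone missing data, propensity score

## 1. Introduction

Likelihood methods are popular for incomplete data because one model and one fitting principle cover every pattern of missing values. Their weakness is that estimates of simple quantities, such as means, can be inconsistent when the model is wrong.

Let $Y=(Y_1,\dots,Y_p)$ denote the complete data for a case, and let cases be independent and identically distributed. The *pattern* for a case is the set $R$ of indices of its observed variables. The data are *missing at random* (MAR) if the *mechanism* has the form

$$\Pr(R=r\mid Y=y)=\pi_r(y_r),\qquad \sum_r\pi_r(y_r)=1\ \text{ for all } y,$$

where $y_r=(y_j:j\in r)$. All mechanisms below are MAR and have a complete-case probability $\pi_{\rm cc}\ge\delta$ for some $\delta>0$. The *ignorable* likelihood of a distribution $Q$ is the product over cases of its marginal densities for the observed values (Rubin, 1976).

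Little and An (2003) sought methods that keep the form of a likelihood analysis and are doubly robust, that is, consistent if either the data model or the propensity model is correct. For one incomplete variable, they estimate the propensity score and then fit a regression that includes a spline of it. Their proposal raises two questions. Is there a robust likelihood for a general pattern, a case they left for future work? And can the two stages be replaced by a single likelihood?

Sufficient conditions are known. For one incomplete variable it is enough to use the inverse propensity as a regressor (Firth and Bennett, 1998; Scharfstein, Rotnitzky and Robins, 1999; Robins et al., 2007). Bang and Robins (2005) apply this device sequentially to monotone patterns. For general patterns there are estimating equations (Robins, Rotnitzky and Zhao, 1994) and targeted likelihood updates (van der Laan and Rubin, 2006; van der Laan and Gruber, 2016).

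On the negative side, Robins and Ritov (1997) show that methods ignoring the propensity cannot be uniformly consistent when the propensity and the regression are both unrestricted. That argument does not cover a parametric propensity, or a joint likelihood in which the outcome model depends on the propensity parameters. Zigler et al. (2013) found bias from "feedback" in particular joint models, and Robins, Hernán and Wasserman (2015) argue that Bayesian inference cannot inherit the robustness of propensity methods. We know of no earlier theorem that rules out a better-designed joint model.

Our answers are as follows.

(a) For a given mechanism, robust likelihoods exist for every pattern, at a cost of one parameter for each bounded mean (Section 2).

(b) For categorical data, this construction accounts for all closed models with a robust ignorable likelihood (Section 3).

(c) For categorical data with a binary outcome, such a model is robust over a logistic family of mechanisms only if it is saturated. With dropout, two mechanisms can already force the model for the earlier waves to be saturated (Section 4).

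(d) For categorical monotone data with a binary final outcome, we find the exact number of parameters needed by a joint likelihood, or any other M-estimator, under the usual continuity, compactness and uniqueness conditions. For a logistic propensity it is the number of covariate cells (Section 5).

Section 6 gives a quantitative counterpart of (d) for normal regression models, and Section 7 discusses limitations.

## 2. Robust MAR inference with a given mechanism

### 2.1. Tilting a working distribution

Let $h(Y)$ be a bounded function with values in $\mathbb R^J$, whose mean is to be estimated. The variables may be continuous or discrete. Write $KL(P,Q)$ for Kullback–Leibler divergence and $P_r$ for the distribution of $Y_r$ under $P$. With $\varphi(u)=u\log u-u+1\ge0$, the divergence between the *observed-data* distributions generated by $P$ and $Q$ is

$$K_\pi(P,Q)=\sum_r E_Q\{\pi_r\,\varphi(dP_r/dQ_r)\}.$$

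Keeping only the complete-case term gives a lower bound, and Jensen's inequality gives an upper bound:

$$\delta\,KL(P,Q)\le K_\pi(P,Q)\le KL(P,Q).\tag{1}$$

Given a working distribution $Q$ and $t\in\mathbb R^J$, define the *$\pi$-tilt* $Q_t$ as the distribution that attains

$$A(t)=\max_{P\ll Q}\{t^{\sf T}E_Ph-K_\pi(P,Q)\}.\tag{2}$$

With no missing data this is the usual exponential tilt, and the existence proof below follows the theory of that case (Csiszár, 1975).

**Theorem 1.** (a) The tilt $Q_t$ exists and is unique. It has a positive density $q_t$ with respect to $Q$, and the marginal densities $q_{t,r}=E_Q(q_t\mid Y_r)$ satisfy

$$\sum_r\pi_r\log q_{t,r}=t^{\sf T}h-A(t)\qquad Q\text{-almost surely}.\tag{3}$$

The function $A$ is convex, with gradient $E_{Q_t}h$.

(b) Suppose the data have distribution $P$ and mechanism $\pi$, with $KL(P,Q)<\infty$. The expected ignorable loglikelihood of $Q_t$, relative to $Q$, is

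$$\Lambda(t)=t^{\sf T}E_Ph-A(t).$$

Hence $t$ maximizes it if and only if $E_{Q_t}h=E_Ph$. If ${\rm Cov}_P(h)$ is nonsingular, there is exactly one maximizer.

**Proof of Theorem 1.** (a) As a function of the density $dP/dQ\in L^1(Q)$, $K_\pi$ is strictly convex, because of its complete-case term. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. By (1) its sublevel sets are uniformly integrable, and hence weakly compact. So (2) has a unique maximizer. Write $q$ for its density.

Let $P$ have density $f$ and $KL(P,Q)<\infty$. As $\epsilon\downarrow0$, the quotient

$$\epsilon^{-1}\{\varphi(q_r+\epsilon(f_r-q_r))-\varphi(q_r)\}$$

decreases to $(f_r-q_r)\log q_r$. It is bounded above by the integrable function $\varphi(f_r)-\varphi(q_r)$. Optimality of $q$ and monotone convergence give

$$\sum_rE_Q\{\pi_r(f_r-q_r)\log q_r\}\ge t^{\sf T}(E_Ph-E_{Q_t}h).$$

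No term on the left is $+\infty$, so every term is finite. The choice $f=1$ shows that $q>0$ almost surely. Since $q_r\log q_r$ is $Q$-integrable, each $\pi_r\log q_r$ is $P$-integrable.

Put $\xi=\sum_r\pi_r\log q_r$. The last inequality becomes

$$E_P(\xi-t^{\sf T}h)\ge E_{Q_t}(\xi-t^{\sf T}h)=-A(t).$$

Taking $f$ proportional to an indicator shows that $\xi-t^{\sf T}h\ge-A(t)$ almost surely. Equality holds in $Q_t$-expectation and $q>0$, so (3) follows.

By (2), $A$ is convex with subgradient $E_{Q_t}h$. Weak compactness and uniqueness imply that $q_t$ is weakly continuous in $t$. This subgradient is therefore continuous, and so it is the gradient.

(b) The expected loglikelihood is $E_P\sum_r\pi_r\log q_{t,r}$, which equals $\Lambda(t)$ by (3). It is concave, with gradient $E_Ph-E_{Q_t}h$.

Suppose the covariance is nonsingular. Since $h$ is bounded, there is $c>0$ such that $P\{v^{\sf T}(h-E_Ph)\ge c\}\ge c$ for every unit vector $v$. By absolute continuity, these events have $Q$-probability at least some $\eta>0$. Substituting the ordinary exponential tilt in (2) and using (1) gives $A(t)\ge\log E_Q\exp(t^{\sf T}h)$. Thus

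$$\Lambda(t)\le-c|t|-\log\eta,\tag{4}$$

and a maximizer $t^*$ exists. Since $E_{Q_{t^*}}h=E_Ph$, (3) gives

$$\Lambda(t^*)-\Lambda(t)=K_\pi(Q_{t^*},Q_t).\tag{5}$$

Any other maximizer $t$ therefore has $Q_t=Q_{t^*}$. By (3), $(t-t^*)^{\sf T}h$ is then constant, so $t=t^*$. ∎

### 2.2. Monotone patterns

If $Y_j$ is observed only when $Y_1,\dots,Y_{j-1}$ are, the tilt is explicit. Let $S_j(y_1,\dots,y_{j-1})$ be the probability that $Y_j$ is observed. Starting from $V_p=t^{\sf T}h$, put

$$V_{j-1}=S_j\log E_Q\{\exp(V_j/S_j)\mid Y_1,\dots,Y_{j-1}\},\qquad a_j=\exp\{(V_j-V_{j-1})/S_j\}.\tag{6}$$

Multiply the conditional density of $Y_j$ given its predecessors by $a_j$. For the resulting distribution $Q'$, the left side of (3) is $\sum_jS_j\log a_j=t^{\sf T}h-V_0$. The criterion in (2) then equals $V_0-K_\pi(P,Q')$, so $Q'=Q_t$.

Recursions of this form occur in maximum causal entropy models (Ziebart, Bagnell and Dey, 2010). Applied formally to $h=Y_p$ in a normal regression, the last factor $a_p$ adds a multiple of $1/S_p$ to the mean. This recovers the inverse propensity regressor, which a flexible spline of the propensity approximates.

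### 2.3. Estimated working models

Suppose a working distribution $\hat Q$ and a mechanism $\hat\pi$ are estimated from a separate part of the sample. Form the $\hat\pi$-tilts $Q_t$ of $\hat Q$. Let $\hat t$ maximize their ignorable likelihood for the remaining $n$ cases over a finite grid $T_n$. The grids contain $0$, become dense in every bounded set, and satisfy $\sum_{t\in T_n}(1+|t|)^2=o(n)$.

**Theorem 2.** Let the data have distribution $P$ and mechanism $\pi$. Suppose that $\pi_{\rm cc},\hat\pi_{\rm cc}\ge\delta$, that ${\rm Cov}_P(h)$ is nonsingular, and that $P\ll\hat Q$ with $E_{\hat Q}(dP/d\hat Q)^2=O_p(1)$. Then $E_{Q_{\hat t}}h$ is consistent for $E_Ph$ if either

(a) $KL(P,\hat Q)\to0$ in probability, or

(b) $E_P(\hat\pi_r-\pi_r)^2\to0$ in probability for every $r$.

**Proof of Theorem 2.** Condition on $\hat Q$ and $\hat\pi$. Markov's inequality gives $\hat Q(\log q_{t,r}>u)\le e^{-u}$. Since $|A(t)|\le|t|\sup|h|$, (3) gives

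$$\delta\log^-q_t\le2|t|\sup|h|+\sum_r\log^+q_{t,r}.$$

Also $\log^-q_{t,r}\le E_{\hat Q}(\log^-q_t\mid Y_r)$. So each $\log q_{t,r}$ has $L^4(\hat Q)$ norm $O(1+|t|)$. By Cauchy–Schwarz, its $L^2(P)$ norm is $O_p(1)(1+|t|)$, uniformly in $t$. Chebyshev's inequality now shows that the average loglikelihood is within $o_p(1)$ of its expectation $L(t)$, uniformly on $T_n$.

Under (a), use $L(t)=K_\pi(P,\hat Q)-K_\pi(P,Q_t)$ and $L(\hat t)\ge L(0)-o_p(1)$. By (1), $KL(P,Q_{\hat t})\to0$, and Pinsker's inequality gives the result.

Under (b), Cauchy–Schwarz gives $L(t)=\Lambda(t)+o_p(1)(1+|t|)$. Inequality (4) holds with $\eta=c^2/E_{\hat Q}(dP/d\hat Q)^2$, so $\hat t$ and $t^*$ are $O_p(1)$. Since $\Lambda$ is Lipschitz with constant $2\sup|h|$, we obtain $\Lambda(t^*)-\Lambda(\hat t)\to0$. Now apply (5), (1) and Pinsker's inequality. ∎

## 3. Are there other robust likelihoods?

In this section and the next, each variable takes finitely many real values. Let $\Delta$ be the set of strictly positive distributions on the resulting table. A *model* is any nonempty set $\mathcal G\subset\Delta$ that is closed in $\Delta$. No smoothness is assumed.

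A *fit* to $P\in\Delta$ is a minimizer of $K_\pi(P,Q)$ over $Q\in\mathcal G$. Fits exist by (1), and every large-sample limit point of maximum likelihood is a fit. Call $\mathcal G$ *robust for $\pi$* if every $P\in\Delta$ has a fit $Q$ with $E_Qh=E_Ph$.

**Theorem 3.** For any pattern, a model is robust for $\pi$ if and only if it contains all $\pi$-tilts of its members. In that case every fit has the correct means.

This is an incomplete-data counterpart of the characterization of linear exponential families by Gourieroux, Monfort and Trognon (1984). The necessity proof adapts an invariance argument of Bony (1969).

**Proof of Theorem 3.** Suppose $\mathcal G$ contains all tilts, and let $Q$ be a fit to $P$. Then $t=0$ maximizes the expected loglikelihood among the tilts of $Q$. Theorem 1 gives $E_Qh=E_Ph$.

For the converse, define

$$\xi(Q)=\sum_r\pi_r\log Q_r,\qquad I_Qa=\sum_r\pi_rE_Q(a\mid Y_r).$$

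The operator $I_Q$ is self-adjoint on $L^2(Q)$, fixes constants, and satisfies $E_Q(aI_Qa)\ge\delta E_Qa^2$. If $E_Qa=0$, the derivative of $\xi$ in the direction $Qa$ is $I_Qa$. So $(Q,c)\mapsto\xi(Q)+c$ is a local diffeomorphism on $\Delta\times\mathbb R$. The tilt is continuous in $t$, and by (3) it is therefore smooth.

Fix $Q\in\mathcal G$ and $t$. Put $g=t^{\sf T}h$ and $P_s=Q_{st}$ for $0\le s\le1$. Differentiating (3) gives

$$dP_s/ds=P_sa_s,\qquad a_s=I_{P_s}^{-1}(g-E_{P_s}g).\tag{7}$$

Let $d(s)=\min_{Q'\in\mathcal G}K_\pi(P_s,Q')$. By (1), all the fits lie in one compact subset of $\Delta$, and so $d$ is continuous.

At a given $s$, choose a fit $Q'$ with the correct means, and write $Q'=P_s(1+v)$. Holding $Q'$ fixed,

$$\begin{aligned}\frac{\partial}{\partial s}K_\pi(P_s,Q')&=E_{P_s}[a_s\{\xi(P_s)-\xi(Q')\}]\\&=-E_{P_s}(a_sI_{P_s}v)+O(|v|^2)\\&=E_{P_s}g-E_{Q'}g+O(|v|^2).\end{aligned}$$

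The remainder is uniform by compactness. The difference of means is zero, and $|v|^2=O(d(s))$ by (1) and Pinsker's inequality. Hence the upper right derivative of $d$ is at most $Cd(s)$ for a constant $C$. Since $d(0)=0$, Gronwall's inequality gives $d(1)=0$. Thus $Q_t\in\mathcal G$. ∎

By (7), the observed-data score along a tilt is $E(a_s\mid Y_R)$, the efficient influence function for the mean of $g$. For one mean, the tilt is therefore the universal least favorable submodel of van der Laan and Gruber (2016). They define it by a differential equation, and for several targets they follow a one-dimensional path that depends on the data. Theorem 1 shows that for means these paths exist globally and combine into one fixed $J$-dimensional model. Theorem 3 shows that a robust likelihood must contain them.

## 4. Robust MAR inference with more than one mechanism

The ignorable likelihood does not involve $\pi$. A model robust for every mechanism in a family would therefore need no estimated propensity. We now show what this requires.

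Let $h=Y_p$ be binary, and write $X=(Y_1,\dots,Y_{p-1})$ and $m(x)=E(Y_p\mid X=x)$. Call $\{\pi^\gamma:\gamma\in\Gamma\}$ a *logistic family* if

(i) $\Gamma$ is open and connected, and $\pi^\gamma$ is real analytic in $\gamma$; and

(ii) the closure of the family contains every mechanism in which only $Y_p$ can be missing and $1/\pi_{\rm cc}=1+\exp(-\alpha-\beta^{\sf T}x)$.

Examples are logistic regression for univariate nonresponse and sequential logistic regressions for dropout. Another is the nonmonotone model of Sun and Tchetgen Tchetgen (2018), with one logistic regression for each incomplete pattern, provided the pattern lacking only $Y_p$ is included. To obtain (ii), send the intercepts for the other kinds of missingness to $-\infty$.

**Theorem 4.** (a) Suppose $\mathcal G$ is robust for $\pi^\gamma$ for all $\gamma$ in some nonempty open subset of a logistic family. Then $\mathcal G=\Delta$.

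(b) Let $\pi$ and $\pi'$ be monotone mechanisms with $S_j=S_j'$ for $j<p$. Suppose that the values $S_p(x)$ are distinct, and that $S_p(x)\ne S_p'(x)$ for every $x$. If $\mathcal G$ is robust for both and $Q\in\mathcal G$, then $\mathcal G$ contains every distribution in $\Delta$ with the same regression $m$ as $Q$.

**Proof of Theorem 4.** (a) For $Q\in\mathcal G$, let $Qa^\gamma$ be the velocity (7) of its $\pi^\gamma$-tilt at $t=0$. Suppose a function $\nu$ satisfies $E_Q(\nu a^\gamma)=0$ on the given open set. By analyticity this holds on all of $\Gamma$. By continuity it holds for the mechanisms in (ii), for which

$$a=(1+e^{-\alpha-\beta^{\sf T}X})\{Y_p-m(X)\}+m(X)-E_QY_p.$$

The functions $\beta\mapsto e^{-\beta^{\sf T}x}$, for distinct $x$, are linearly independent. Varying $\alpha$ and $\beta$ therefore gives

$$\nu(x,1)=\nu(x,0)\ \text{ for all }x,\qquad {\rm Cov}_Q\{\nu,m(X)\}=0.\tag{8}$$

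We use this twice. First, let $P$ be so close to a point of $\mathcal G$ that it has a Euclidean nearest point $Q$ in $\mathcal G$. By Theorem 3 the tilts of $Q$ stay in $\mathcal G$, so $\nu=P-Q$ is orthogonal to their velocities. By (8), $\nu$ is orthogonal to every $v$ with $v(x,1)=-v(x,0)$.

Along a line with such a direction $v$, and near $\mathcal G$, the squared distance to $\mathcal G$ thus has nonpositive upper derivative in both directions. It is therefore locally constant. The points of the line that lie in $\mathcal G$ form an open and closed subset of those that lie in $\Delta$. It follows that $\mathcal G$ consists of a set $\mathcal G_X$ of distributions for $X$, each combined with *every* regression $m$. The set $\mathcal G_X$ is closed among positive distributions.

Second, let $P_X$ be close to a point of $\mathcal G_X$, with nearest point $Q_X$, and put $\nu=P_X-Q_X$. For every $m$, the distribution $(Q_X,m)$ and its tilts lie in $\mathcal G$. So $E_Q(\nu a^\gamma)=0$, and (8) gives ${\rm Cov}_{Q_X}(\nu,m)=0$ for every $m$. Hence $\nu$ is constant, and since it sums to zero, $\nu=0$. Thus $\mathcal G_X$ is also open, and it contains all positive distributions.

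(b) Put $w=1/S_p$, $w'=1/S_p'$, $g={\rm logit}\,m$ and $\psi(u)=\log(1+e^u)$. Describe the distribution of $X$ by

$$\zeta=\sum_{j<p}S_j\log Q(y_j\mid y_1,\dots,y_{j-1}),$$

taken modulo constants. This determines the distribution: if two such functions differ by a constant, the two observed-data divergences between the distributions sum to zero.

By (6), a $\pi$-tilt by $s$ adds $sw$ to $g$ and adds $\{\psi(g+sw)-\psi(g)\}/w$ to $\zeta$. The same holds for $\pi'$ with $w'$. Now tilt by $s$ under $\pi$, by $t$ under $\pi'$, by $-s$ under $\pi$, and by $-t$ under $\pi'$. This restores $g$ and adds to $\zeta$ the vector

$$z(s,t)=\Big(\frac1{w'}-\frac1w\Big)\{\psi(g+sw+tw')-\psi(g+sw)-\psi(g+tw')+\psi(g)\}.$$

These cycles can be reversed and repeated without leaving $\mathcal G$. It suffices to show that the additive group generated by the $z(s,t)$ contains all functions of $x$.

Suppose $\nu$ is orthogonal to every $\partial z(s,t)/\partial s$. Differentiating at $t=0$ gives

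$$\sum_x\nu(x)\{w(x)-w'(x)\}\,\psi''\{g(x)+sw(x)\}=0\quad\text{for all }s.$$

As $s\to\infty$ the terms decay at the distinct rates $e^{-sw(x)}$, so $\nu=0$. Hence, if $X$ has $N$ values, some map $(s_1,\dots,s_N)\mapsto\sum_iz(s_i,t_i)$ has a nonsingular derivative at some point. The group then contains an open set, and so it is all of $\mathbb R^N$. ∎

When $X$ is fully observed, part (b) is harmless, since its empirical distribution can be used. With dropout at earlier waves, protection under one mechanism costs one parameter, while protection under two such mechanisms requires a saturated model for incomplete variables.

## 5. Can a joint model help?

A joint likelihood can link the outcome model to the parameters of the mechanism, for example through a spline of the propensity score. We now allow any such link. In fact we allow any estimator that maximizes a sum over cases of a function $\ell_\theta$ of the observed data.

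Let $X$ take $N$ values with fixed probabilities $F(x)>0$. Let $Y_p$ be binary, with regression $m\in(0,1)^N$, and suppose it is observed only in complete cases. This covers univariate and monotone patterns. Let the mechanisms $\pi^\gamma$ be real analytic on a connected open set $\Gamma$. Define

$$w_\gamma(x)=1/\pi^\gamma_{\rm cc}(x),\qquad W={\rm span}\{w_\gamma:\gamma\in\Gamma\}\subset\mathbb R^N.$$

**Theorem 5.** Let $\Theta\subset\mathbb R^k$ be compact, and let $\ell_\theta$ be real-valued and continuous in $\theta$. Suppose that, on some nonempty open set of pairs $(m,\gamma)$, the expectation $E\ell_\theta$ has a unique maximizer in $\Theta$, and $E(Y_p)$ is a function of that maximizer. Then

$$k\ge\dim W.$$

The bound is attained by the complete-case likelihood for the model ${\rm logit}\,m\in W$.

The function that recovers the mean is arbitrary and may depend on $F$. The criterion need not be differentiable. The question belongs to the study of elicitation complexity (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Counting estimating equations cannot answer it, since the equations for $\gamma$ and one weighted equation already identify the mean. The proof instead uses convexity to show that the attainable outcome fits cannot move with $\gamma$.

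**Proof of Theorem 5.** *Step 1: a convex function and its flat pieces.* Let $z(x)=F(x)m(x)/w_\gamma(x)$, the probability of a complete case with $X=x$ and $Y_p=1$. Then

$$E(Y_p)=\langle w_\gamma,z\rangle,\qquad E\ell_\theta=\langle c_\theta,z\rangle+d_\theta(\gamma).$$

Here $c_\theta(x)$ is the difference between the values of $\ell_\theta$ at the complete cases $(x,1)$ and $(x,0)$. The term $d_\theta(\gamma)$ is the expectation of $\ell_\theta$ when $m=0$.

The hypotheses hold on a product $Z\times\Gamma_0$ of closed balls of values $(z,\gamma)$. On $\Gamma_0$ the second derivatives of $d_\theta$ are bounded uniformly in $\theta$. So for large $C$,

$$G(z,\gamma)=\max_\theta\{\langle c_\theta,z\rangle+d_\theta(\gamma)\}+C|\gamma|^2$$

is jointly convex on $\mathbb R^N\times\Gamma_0$. By compactness and uniqueness, the maximizer $\theta(z,\gamma)$ is continuous on $Z\times\Gamma_0$. There $G$ is differentiable in $z$, with gradient $c(z,\gamma)=c_{\theta(z,\gamma)}$.

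Define the *leaf*

$$L(z,\gamma)=\{z'\in Z:c(z',\gamma)=c(z,\gamma)\}.$$

It is compact and convex, since it consists of the global minimizers of $G(\cdot,\gamma)-\langle c(z,\gamma),\cdot\rangle$ that lie in $Z$. Maximizers at two points of a leaf have the same $c_\theta$, and hence the same $d_\theta(\gamma)$. By uniqueness they coincide. Consequently

$$\theta(\cdot,\gamma)\ \text{ and }\ \langle w_\gamma,\cdot\rangle\ \text{ are constant on each leaf.}\tag{9}$$

*Step 2: choice of a leaf.* The map $L$ has a closed graph, so it is upper semicontinuous. Fort (1951) proved that an upper semicontinuous map from a complete metric space to the nonempty compact subsets of a metric space is continuous, in Hausdorff distance, at a dense set of points. Choose such a point $(z_1,\gamma_1)$ in the interior of $Z\times\Gamma_0$.

Let $U$ be the linear space parallel to the affine hull of $L(z_1,\gamma_1)$, and let $T=U^\perp$. Write $z=u+v$ with $u\in U$ and $v\in T$. The projection of $L(z_1,\gamma_1)$ on $U$ has interior points. By continuity and convexity, there is an open ball $B$ of $U$ contained in the projection of $L(z,\gamma)$ for all $(z,\gamma)$ near $(z_1,\gamma_1)$. If $U=\{0\}$, take $B=\{0\}$.

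Let $a_1$ be the $T$-component of $c(z_1,\gamma_1)$. The convex function

$$v\mapsto G(u_1+v,\gamma_1)-\langle a_1,v\rangle$$

is minimized at $v_1$. It has no other minimizer, since the leaf would then contain a segment with direction in $T$. So for $(a,\gamma)$ in a product $\mathcal A\times\Gamma_1$ of small open balls about $(a_1,\gamma_1)$, with $\mathcal A\subset T$, the function $G(u_1+v,\gamma)-\langle a,v\rangle$ has a minimizer close to $v_1$.

Let $L_{a,\gamma}$ be the leaf through the resulting point. Its projection on $U$ contains $B$, and its gradient has the form $e(a,\gamma)+a$ with $e(a,\gamma)\in U$. Define

$$H(u,a,\gamma)=\inf_{v\in T}\{G(u+v,\gamma)-\langle a,v\rangle\}.$$

The infimum is attained whenever $u+v\in L_{a,\gamma}$, and $G$ is affine on that leaf. Therefore, on $B\times\mathcal A\times\Gamma_1$,

$$H(u,a,\gamma)=\langle e(a,\gamma),u\rangle+b(a,\gamma)\tag{10}$$

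for some function $b$.

The function $H$ is convex in $(u,\gamma)$ and concave in $a$. Both $b$ and the coordinates of $e$ are linear combinations of values of $H$ at finitely many fixed points $u$. They are therefore continuous in $\gamma$, and continuous and almost everywhere differentiable in $a$.

*Step 3: the slope does not depend on $\gamma$.* Fix $a$, and smooth (10) in $\gamma$ by convolution with a nonnegative kernel. The result is smooth, convex in $(u,\gamma)$ and affine in $u$. Its Hessian is positive semidefinite with zero $uu$ block, so its $u\gamma$ block is zero as well. The smoothed slope is thus constant in $\gamma$. Letting the bandwidth tend to zero shows that $e(a,\gamma)=e(a)$ on $\Gamma_1$.

*Step 4: $\dim W\le\dim T$.* By analyticity, there are finitely many $\gamma^{(i)}\in\Gamma_1$ whose vectors $w_{\gamma^{(i)}}$ span $W$. Choose $a\in\mathcal A$ at which $e$ and all the $b(\cdot,\gamma^{(i)})$ are differentiable.

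For each $u\in B$ there is $v$ with $u+v\in L_{a,\gamma^{(i)}}$. Since $v$ attains the infimum defining $H$,

$$v=-\nabla_aH=-De(a)^{\sf T}u-\nabla_ab(a,\gamma^{(i)}).$$

So the directions of each of these leaves include the *same* subspace

$$\{u-De(a)^{\sf T}u:u\in U\},$$

which has dimension $\dim U$. By (9), every $w_{\gamma^{(i)}}$ is orthogonal to it. Hence $\dim W\le N-\dim U=\dim T$.

*Step 5: $\dim T\le k$.* Let $\vartheta(a)$ be the maximizer on $L_{a,\gamma_1}$. The map $\vartheta$ is injective, because $c_{\vartheta(a)}$ has $T$-component $a$.

It is also continuous. If $a_n\to a$ and $z_n\in L_{a_n,\gamma_1}$, every limit point of $z_n$ has gradient $e(a)+a$, and so lies in $L_{a,\gamma_1}$. Continuity of $\theta(\cdot,\gamma_1)$ then gives $\vartheta(a_n)\to\vartheta(a)$. By invariance of domain, a continuous injection from an open subset of $T$ into $\mathbb R^k$ requires $k\ge\dim T$.

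*Step 6: attainment.* For the model ${\rm logit}\,m_\theta\in W$, the expected complete-case loglikelihood is strictly concave and has a maximizer. The maximizer stays in a compact set as $(m,\gamma)$ ranges over a compact set. The score equation in the direction $w_\gamma$ is $\sum_xF(x)\{m(x)-m_\theta(x)\}=0$, so the fitted mean is correct. ∎

Suppose response at the last stage follows a logistic regression on $x$. Linear independence of exponentials then gives $W=\mathbb R^N$. With one incomplete variable and a main-effects logistic propensity in $s$ binary covariates, a robust joint likelihood needs $2^s$ parameters. A two-stage fit needs $s+1$ parameters for the propensity and one for the tilt.

If a covariate has infinitely many possible values, no criterion of fixed dimension satisfies the hypotheses for all covariate distributions, since $F$ can be supported on more than $k$ points. The theorem also limits Bayesian inference in such a model under a fixed prior with full support, because the posterior concentrates at the same maximizer (Berk, 1966).

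## 6. Extensions to normal regression and approximate robustness

Theorem 5 concerns exact consistency. For normal regression with unknown variance, the setting of Little and An, we can also bound the size of the bias and allow infinite-dimensional models.

Let only $Y_p$ be incomplete, and let $X$ have any distribution $F$. Consider any family of pairs $(\rho_\theta,m_\theta)$, where $\rho_\theta(x)\in[\delta,1-\delta]$ models the probability of response and $m_\theta\in L^2(F)$. The outcome model is $Y_p\mid X\sim N(m_\theta(X),\sigma^2)$, with $\sigma$ a free parameter. Write $\mathcal S=\{m_\theta\}$, and measure distance in $L^2(F)$.

**Theorem 6.** Let the true response probability be $\pi(x)\ge\delta$. Suppose that for every $m\in L^2(F)$ and $\tau>0$, when $Y_p\mid X\sim N(m(X),\tau^2)$, the expected joint loglikelihood has a maximizer $(\theta,\sigma)$ with

$$|Em_\theta(X)-Em(X)|\le\varepsilon\sigma.$$

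Then for every $m_0\in\mathcal S$ and every real $t$,

$${\rm dist}(m_0+t/\pi,\ \mathcal S)\le C_\delta\,\varepsilon|t|,\qquad C_\delta=\delta^{-1/\delta-3/2}.\tag{11}$$

**Proof of Theorem 6.** Take the true regression to be $m_t=m_0+t/\pi$, and put $\bar\pi=E\pi(X)$. For fixed $\theta$, the best variance is

$$\sigma_\theta^2(t)=\tau^2+E\{\pi(m_t-m_\theta)^2\}/\bar\pi.$$

The expected loglikelihood of the response indicator, $\lambda_\theta$, lies in $[\log\delta,0]$. Maximizing the joint loglikelihood amounts to minimizing $\kappa_\theta\sigma_\theta(t)$, where $\kappa_\theta=\exp(-\lambda_\theta/\bar\pi)\in[1,\delta^{-1/\delta}]$. The minimum $M(t)$ is Lipschitz in $t$.

At the maximizer supplied by the hypothesis,

$$\Big|\frac{d\sigma_\theta(t)}{dt}\Big|=\frac{|E(m_t-m_\theta)|}{\bar\pi\,\sigma_\theta(t)}\le\frac\varepsilon\delta.$$

So the upper derivative of $M$ in either direction is at most $\delta^{-1/\delta-1}\varepsilon$. Also $M(0)\le\delta^{-1/\delta}\tau$ and $M(t)\ge\delta^{1/2}{\rm dist}(m_t,\mathcal S)$. Integrating and letting $\tau\to0$ gives (11). ∎

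The theorem has two consequences.

(a) Suppose $\varepsilon=0$ for every $\pi$ in some family. By (11), the closure of $\mathcal S$ is invariant under adding any linear combination of the functions $1/\pi$. For bounded covariates and an open set of logistic coefficients, including an intercept, these combinations are dense in $L^2(F)$, by uniqueness of Laplace transforms. An exactly robust joint model must then approximate every regression function.

(b) Suppose that near one of its points, $\mathcal S$ lies in a $k$-dimensional $C^1$ submanifold of $L^2(F)$, with tangent space $\mathcal T$ at that point. Letting $t\to0$ in (11) gives

$$\varepsilon\ge{\rm dist}(1/\pi,\mathcal T)/C_\delta.$$

For example, let $X$ be uniform on $\{-1,1\}^s$. Consider $1/\pi=1+\exp(\sum_{i\in D}x_i)$ for the sets $D$ of a fixed size $j$, and take $\delta\le1/(1+e^j)$. The components of degree $j$ of these functions are $(\sinh1)^j\prod_{i\in D}x_i$, which are orthogonal and have norm at least one. If $k\le\binom sj/2$, Bessel's inequality shows that one of the functions has distance at least $2^{-1/2}$ from $\mathcal T$. The worst-case bias is then at least a fixed fraction of the residual standard deviation, however large $s$ is.

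## 7. Conclusions

With the mechanism held fixed, robust likelihood-based estimation of bounded means is possible for every pattern of missing data. For categorical data, the models that achieve it are exactly those closed under the tilt (3). When the mechanism is logistic and unknown, a single likelihood must be as large as a saturated regression, in the settings of Theorems 4–6. In those settings, the separate estimation of the propensity in Little and An's method is essential to its reduction of dimension.

The results have limitations. Theorems 3–5 assume categorical data. Theorem 5 does not treat joint likelihoods when the outcome is observed in incomplete cases. The bound in Theorem 6 is a worst case, obtained with small residual variance. The negative results do not exclude models that grow with the sample, such as sieve regressions (Han and Ding, 2026) or nonparametric priors for the whole distribution (Chérief-Abdellatif and Näf, 2026). Nor do they exclude priors built from a preliminary propensity estimate (Ray and van der Vaart, 2020), which are two-stage methods. Finally, Theorem 2 concerns consistency only. Standard errors, and efficient computation of the convex problem (2) for continuous nonmonotone data, remain to be developed.
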